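\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\X}{\mathbf X}
\newcommand{\bt}{\mathbf t}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\T}{\mathsf T}
\newcommand{\dimH}{\dim_{\mathrm H}}
\newcommand{\dimP}{\dim_{\mathrm P}}
\newcommand{\ldim}{\underline{\dim}_{\mathrm B}}
\newcommand{\udim}{\overline{\dim}_{\mathrm B}}
\renewcommand{\Pr}{\operatorname{P}}

\title{Limits of Matrix Completion with Measurement Matrices of Low Description Complexity}
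\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riegler, Stotz, and B\"olcskei proved that a random $m\times n$ matrix lying in a set $\cS$ with probability at least $1-\varepsilon$ can be recovered, with error probability at most $\varepsilon$, from $k>\ldim(\cS)$ general or rank-one measurements. Their theorem and its later refinements concern Lebesgue almost all measurement matrices. We prove a recovery theorem for general and rank-one measurement matrices of arbitrary distribution $\nu$. The condition is $k\beta(\nu)>\dimH(\cS)$, where $\beta(\nu)$ is the fraction of scales at which $\nu$ branches, and this factor is asymptotically sharp. It equals one for Cantor distributions and even for some distributions of dimension zero. If the $j$th binary digit of each entry is one with nonincreasing probability $p_j\le1/2$, independently, then the threshold $k>\dimH(\cS)$ is valid if and only if $\inf_j jp_j>0$. Otherwise, even $mn-1$ measurements fail for a source of dimension zero. Finally, we show that rank-one matrices achieving the packing dimension threshold for every source can be described jointly, to $\ell$ binary places, by $(1+o(1))\log_2\ell$ bits, and that the constant one is optimal.
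\end{abstract}

\section{Introduction}

In matrix completion one seeks to determine a structured matrix from fewer linear measurements than it has entries. Given measurement matrices $A_1,\dots,A_k\in\R^{m\times n}$, the data are
\[
y=(\langle A_1,X\rangle,\dots,\langle A_k,X\rangle)^\T\in\R^k .
\]
The question is how large $k$ must be, and how rich the $A_i$ must be, for $y$ to determine $X$.

Building on the work of Wu and Verd\'u \cite{wv}, Riegler, Stotz, and B\"olcskei \cite{rsb} considered a random matrix $\X$ with $\Pr[\X\in\cS]\ge1-\varepsilon$. They showed that error probability $\varepsilon$ is achievable when $k$ exceeds the lower Minkowski dimension of $\cS$. This holds for Lebesgue almost all (a.a.) $A_i$, and also for $A_i=a_ib_i^\T$ and Lebesgue a.a.\ vectors $a_i,b_i$.

Later work weakened the assumption on $\X$. For general measurement matrices, \cite{abdkr} uses lower modified Minkowski dimension, and \cite{bgs} requires only that $\cS$ have zero $k$-dimensional Hausdorff measure. In \cite{tasso} it is shown that typical projections are injective on a set of full measure whenever the projected measures are singular. For rank-one measurement matrices, the strongest result known to us is \cite[Thm.~2.1(ii)]{rksb}, where $k$ need only exceed the Hausdorff dimension of $\cS$.

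All of these results are statements about Lebesgue a.a.\ parameters. Writing down such parameters to $\ell$ binary places takes a number of bits proportional to $\ell$, even in the rank-one case. Nothing is asserted about a prescribed null set, such as the matrices with entries in the Cantor set. Singular distributions of directions were recently treated in \cite{os,cswz} for a different question, namely whether projections preserve dimension. Preservation of dimension does not imply injectivity, and we shall see that exact recovery can hold where dimension is not preserved.

\emph{Contributions:} We prove a recovery theorem in which the measurement matrices, like the source, have an arbitrary distribution (Theorem~\ref{th1}). It contains \cite[Thms.~1 and~2]{rsb} and \cite[Thm.~2.1(ii)]{rksb}, and it shows that the same threshold is achieved by many singular distributions, for which the null space property underlying those results can be false. The dependence on the distribution is sharp up to a factor $mn/(mn-k)$ (Theorem~\ref{th2}). For entries with independent binary digits we give necessary and sufficient conditions (Theorem~\ref{th3}). We then determine, to first order, the least description length of measurement matrices that achieve the packing dimension threshold for every source (Theorem~\ref{th4}). The critical case in which $k$ equals the dimension, studied for Lebesgue measure in \cite{bgs,tasso}, is not addressed.

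\emph{Notation:} Boldface letters are random. We use the trace inner product and the Euclidean norm $\|\cdot\|$, and $\cB(x,r)$ is an open ball. The least number of balls of radius $\rho$ covering $\cS$ is $N_\cS(\rho)$. For bounded $\cS$, the Minkowski dimensions $\ldim(\cS)$ and $\udim(\cS)$ are the lower and upper limits of $\log N_\cS(\rho)/\log(1/\rho)$ as $\rho\to0$. Hausdorff and packing dimension satisfy $\dimH\le\ldim$ and $\dimP\le\udim$. We write $\nu^k$ for a product measure and $C_c^\infty$ for the smooth functions of compact support. Logarithms are natural unless a base is shown.

\section{Matrix completion with arbitrary ensembles}

We first extend the framework of \cite{rsb} by specifying how the measurement matrices are drawn.

\begin{dfn}
An \emph{ensemble} consists of
\begin{enumerate}[(i)]
\item a polynomial map $\Gamma:\R^d\to\R^{m\times n}$ whose values span $\R^{m\times n}$;
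\item a Borel probability measure $\nu$ on $\R^d$.
\end{enumerate}
The \emph{seeds} $\bt=(\bt_1,\dots,\bt_k)$ have distribution $\nu^k$ and are independent of $\X$. For given seeds $t$ we set $A_i=\Gamma(t_i)$ and
\[
\Phi_tX=(\langle A_1,X\rangle,\dots,\langle A_k,X\rangle)^\T .
\]
\emph{General measurements} correspond to $d=mn$ and the identity map $\Gamma$. \emph{Rank-one measurements} correspond to $d=m+n$ and $\Gamma(a,b)=ab^\T$.
\end{dfn}

\begin{dfn}
A Borel set $\cS$, not necessarily bounded, is an \emph{$\varepsilon$-support set} of $\X$ if $\Pr[\X\in\cS]\ge1-\varepsilon$. A \emph{decoder} is a Borel map $g:\R^k\to\R^{m\times n}$. For a linear map $\Phi$, it \emph{achieves error probability $\varepsilon$} if $\Pr[g(\Phi\X)\ne\X]\le\varepsilon$. We call $\X$ \emph{$\delta$-unrecoverable} for $\Phi$ if $\Pr[g(\Phi\X)=\X]\le\delta$ for every decoder. It is $\delta$-unrecoverable for an ensemble if this holds for $\Phi_t$ on a set of seeds of probability at least $1-\delta$.
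\end{dfn}

\begin{dfn}[Branching index]\label{dfnbeta}
Let $\cG\subseteq\R^d$ be compact, $t\in\cG$, $e\in\R^d$ a unit vector, and $c>0$. A scale $\rho>0$ is \emph{active} if there is a $\tau\in\cG$ with
\[
\|\tau-t\|\le\rho\qquad\text{and}\qquad|\langle e,\tau-t\rangle|\ge c\rho .
\]
Let $\Lambda_c(\cG,t,e,r)$ be the measure, with respect to $\mathrm d\rho/\rho$, of the set of active scales in $[r,1]$. The \emph{branching index} $\beta(\nu)$ is the largest $\beta\in[0,1]$ such that, for every compact $\cG$ and $\nu$-a.a.\ $t\in\cG$,
\begin{equation}\label{eq:beta}
\sup_{c>0}\ \liminf_{r\to0}\frac{\Lambda_c(\cG,t,e,r)}{\log(1/r)}\ge\beta\qquad\text{for all unit vectors }e.
\end{equation}
\end{dfn}

For compact $\cG\subseteq(\R^d)^k$ and $t\in\cG$, we denote by $\cG_i(t)\subseteq\R^d$ the section of $\cG$ obtained by fixing all seeds except the $i$th. The condition that $\rho$ be active for $(\cG_i(t),t_i,e)$ is closed in $(t,e,\rho)$. Hence $\Lambda_c(\cG_i(t),t_i,e,r)$ is a Borel function of $(t,e,r)$, which justifies the uses of Fubini's theorem on sections below.

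\section{Main results}

The following result says that each measurement accounts for at least $\beta(\nu)$ units of dimension.

\begin{thm}\label{th1}
Let $(\Gamma,\nu)$ be an ensemble and $\cS$ an $\varepsilon$-support set of $\X\in\R^{m\times n}$. If
\[
k\,\beta(\nu)>\dimH(\cS),
\]
then $\nu^k$-a.a.\ seeds admit a decoder achieving error probability $\varepsilon$.
\end{thm}
\begin{proof}
See Section~\ref{secach}.
\end{proof}

\begin{rem}
The idea of the proof is as follows. Suppose that two different matrices explain the same data. Moving a seed by $\rho$ displaces their measurements, relative to each other, by about $\rho$. On a suitable set of positive measure the posterior moments hardly change under this move. The distribution of the measurements must then be nearly invariant under the displacement, so each active scale adds to its local dimension. No small-ball estimate for $\nu$ is needed. The principle that two transversal families of curves force regularity of a measure goes back to Alberti \cite{alberti}; see also \cite{dpr}. Here the curves are replaced by sets that may have dimension zero. For Lebesgue a.a.\ projections, a link between non-injectivity and regularity of the projected measure is established in \cite[Thm.~1.2]{tasso}.
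\end{rem}

We next identify distributions for which nothing is lost relative to Lebesgue measure. A measure is \emph{self-similar} if it is a convex combination of its images under finitely many contracting similarities. No separation condition is assumed.

\begin{lem}\label{lemindex}
If $\nu$ is absolutely continuous, or self-similar and not concentrated on an affine hyperplane, then $\beta(\nu)=1$. Moreover, $\beta(\eta^d)\ge\beta(\eta)$ for every distribution $\eta$ on $\R$.
\end{lem}
\begin{proof}
At a Lebesgue density point of $\cG$, all small scales are active with $c=1/2$. This settles the absolutely continuous case.

In the self-similar case, write a point of distribution $\nu$ as $\bt=\lim_j\mathbf F_j(0)$, where $\mathbf F_j=\mathbf f_1\circ\dots\circ\mathbf f_j$ is a composition of i.i.d.\ similarities, with contraction ratio $\mathbf r_j$. By martingale convergence, $\nu(\mathbf F_j^{-1}\cG)\to1$ almost surely on $\{\bt\in\cG\}$. By compactness, there is a $c_0>0$ such that the complement of the $c_0$-neighborhood of any affine hyperplane has $\nu$-measure at least $c_0$. For large $j$ and every $e$, we therefore find $\tau\in\cG\cap\mathbf F_j(\operatorname{supp}\nu)$ with $|\langle e,\tau-\bt\rangle|\ge c_0\mathbf r_j$ and $\|\tau-\bt\|\le\mathbf r_j\operatorname{diam}(\operatorname{supp}\nu)$. As $\mathbf r_{j+1}/\mathbf r_j$ is bounded below, all small scales are active with a fixed $c$.

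For the last claim, by Fubini's theorem $\eta^d$-a.a.\ $t\in\cG$ satisfy \eqref{eq:beta}, with $\beta=\beta(\eta)$, in each of the $d$ axis-parallel sections through $t$. Some coordinate of $e$ has modulus at least $1/\sqrt d$. A scale that is active for the corresponding section with constant $c$ is active for $\cG$ with constant $c/\sqrt d$.
\end{proof}

\begin{rem}
Taking $\nu$ Gaussian gives \cite[Thms.~1 and~2]{rsb} and \cite[Thm.~2.1(ii)]{rksb}. By Lemma~\ref{lemindex}, $k>\dimH(\cS)$ rank-one measurements also suffice when the entries of $a_i$ and $b_i$ are drawn independently from any nonatomic self-similar measure, however small its dimension. One such number per measurement is enough, as we may take $d=1$ and
\[
\Gamma(\tau)=(1,\tau,\dots,\tau^{m-1})^\T(1,\tau^m,\dots,\tau^{m(n-1)}).
\]
\end{rem}

When the index is smaller than one, the loss in Theorem~\ref{th1} can really occur.

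\begin{thm}\label{th2}
Consider general measurements and set $D=mn$, or rank-one measurements and set $D=m$. Let $D\ge2k$ and $\beta\in(0,1)$. There is a distribution $\nu=\eta^d$ with $\beta(\nu)=\beta$ and the following property. For all $\delta>0$ and
\[
s>k\beta\,\frac{D}{D-k},
\]
some $\X$ with values in a compact set $\cS$, $\ldim(\cS)<s$, is $\delta$-unrecoverable for the ensemble.
\end{thm}
\begin{proof}
See Section~\ref{secconv}.
\end{proof}

\section{Measurement matrices of low description complexity}

We now ask how thin an ensemble can be. Fix $k$ and a notion of dimension $\dim$. We call an ensemble \emph{universal for} $\dim$ if, for every $\X$ and every $\varepsilon$-support set $\cS$ with $\dim(\cS)<k$, a.a.\ seeds admit a decoder achieving error probability $\varepsilon$. As in \cite{rsb}, the decoder and the exceptional null set may depend on the distribution of $\X$.

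For a sequence $p=(p_j)_{j\ge1}$ in $[0,1/2]$, let $\eta_p$ be the distribution of $\sum_j\boldsymbol\xi_j2^{-j}$, where the digits $\boldsymbol\xi_j\in\{0,1\}$ are independent and $\Pr[\boldsymbol\xi_j=1]=p_j$.

\begin{thm}\label{th3}
Let $1\le k<mn$, let $p$ be nonincreasing, and let $\Gamma$ have integer coefficients, as is the case for general and for rank-one measurements. Then $(\Gamma,\eta_p^d)$ is
\begin{enumerate}[(i)]
\item universal for $\dimH$, or equivalently for $\ldim$, if and only if $\inf_jjp_j>0$;
\item universal for $\dimP$, or equivalently for $\udim$, if and only if $\sum_jp_j=\infty$.
\end{enumerate}
If the condition in (i) or (ii) fails, then for every $\delta>0$ there is a $\delta$-unrecoverable $\X$ with values in a compact set $\cS$ satisfying $\ldim(\cS)=0$ or $\udim(\cS)=0$, respectively.
\end{thm}
\begin{proof}
See Sections~\ref{secach} and~\ref{secconv}.
\end{proof}

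If the tuple $(A_1,\dots,A_k)$ lies in a set $\cK$, then $\lceil\log_2N_\cK(2^{-\ell})\rceil$ bits describe all $k$ matrices to precision $2^{-\ell}$. The next result shows that, for packing dimension, $(1+o(1))\log_2\ell$ bits suffice and the constant one cannot be lowered. Its second part makes no assumption on how the matrices are generated.

\begin{thm}\label{th4}
Let $\delta\in(0,1)$.
\begin{enumerate}[(i)]
\item For every $\Gamma$ there is an ensemble $(\Gamma,\nu)$, universal for $\dimP$, whose tuple of measurement matrices has a compact $\delta$-support set $\cK$ with $N_\cK(2^{-\ell})\le\ell^{1+o(1)}$. There is also one, universal for $\dimH$, with $\log N_\cK(2^{-\ell})=O(\log^2\ell)$.
\item Let $k<mn$, and let $\cK\subseteq(\R^{m\times n})^k$ be bounded with $N_\cK(2^{-\ell})=O(\ell^\gamma)$ for some $\gamma\in(0,1)$. Then some $\X$ with values in a compact set $\cS$, $\udim(\cS)=0$, is $\delta$-unrecoverable for every tuple in $\cK$.
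\end{enumerate}
\end{thm}
\begin{proof}
See Sections~\ref{secach} and~\ref{secconv}.
\end{proof}

For Hausdorff dimension, the optimal description length thus lies between the orders $\log\ell$ and $\log^2\ell$. We do not determine it.

\begin{rem}\label{remcramer}
Let $k<mn$. By Cramer's rule there are finitely many polynomial maps $z_\iota:\R^{k\times mn}\to\R^{mn}$ such that, for every $\Phi$, some $z_\iota(\Phi)$ is a nonzero element of $\ker\Phi$. Indeed, take a nonvanishing minor of maximal size and adjoin one column. The components of $z_\iota$ are zeros and signed minors, the empty minor being one. For $\cK$ as in Theorem~\ref{th4}(i), the set $\bigcup_\iota z_\iota(\cK)$ has Minkowski dimension zero, yet it meets the kernel nontrivially with probability at least $1-\delta$. The null space property used in \cite{rsb,rksb} is therefore false for these ensembles.
\end{rem}

\begin{rem}
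Nor need dimension be preserved. Take general measurements, $p_j=1/(2j)$, an integer $L>mn>2k$, and integers $n_l$ with $n_{l+1}/n_l\to\infty$. Let $\cS$ consist of the matrices with entries in $[0,1]$ whose digits vanish on all blocks $(n_l,Ln_l]$, so that $\dimH(\cS)=mn/L<k$. By the second Borel--Cantelli lemma, almost surely infinitely many of these blocks contain no nonzero digit of any seed. For such $l$, the set $\Phi_t\cS$ lies within $O(2^{-Ln_l})$ of $2^{-2n_l}\Z^k$. Hence $\dimH(\Phi_t\cS)\le2k/L<\dimH(\cS)$. By Theorem~\ref{th3}, every source on $\cS$ is nevertheless recovered with error probability zero.
\end{rem}

\section{Proofs of the achievability statements}\label{secach}

The proofs of Theorems~\ref{th1} and~\ref{th3} begin with the same reduction. Call a distribution $\mu$ on $\R^{m\times n}$ \emph{decodable} if there is a Borel map $g$ with $g(t,\Phi_tX)=X$ for $(\nu^k\times\mu)$-a.a.\ $(t,X)$. We may assume $\varepsilon<1$. For large $R\in\N$, let $\mu_R$ be the distribution of $\X$ conditioned on $\X\in\cS\cap\cB(0,R)$. Suppose that each $\mu_R$ is decodable by a map $g_R$. Set $g=\lim_Rg_R$ where the limit exists, and $g=0$ elsewhere. For a.a.\ $(t,X)$ with $X\in\cS$, we have $g_R(t,\Phi_tX)=X$ for all large $R$. By Fubini's theorem, $g(t,\cdot)$ then achieves error probability $\varepsilon$ for a.a.\ $t$.

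It remains to derive a contradiction if some $\mu=\mu_R$ is not decodable. Since $\mu(\cS)=1$, by \cite[Prop.~2.3]{falconer} $\mu$-a.a.\ $X$ satisfy
\begin{equation}\label{eq:locdim}
\liminf_{r\to0}\frac{\log\mu(\cB(X,r))}{\log r}\le\dimH(\cS),\qquad
\limsup_{r\to0}\frac{\log\mu(\cB(X,r))}{\log r}\le\dimP(\cS).
\end{equation}
Lemma~\ref{lemkey} below supplies such an $X$, a compact set $\cG$ with $\nu^k(\cG)>0$, and Borel unit vector fields $e_1,\dots,e_k:\cG\to\R^d$ such that, for all $t\in\cG$ and $c>0$,
\begin{equation}\label{eq:key}
\log\frac1{\mu(\cB(X,r))}\ge\sum_{i=1}^k\Lambda_c\big(\cG_i(t),t_i,e_i(t),r\big)-o\Big(\log\frac1r\Big),\qquad r\to0.
\end{equation}

\emph{Finishing the proof of Theorem~\ref{th1}:} By Fubini's theorem there is a $t\in\cG$ such that, for every $i$, the inequality in \eqref{eq:beta} holds for $(\cG_i(t),t_i,e_i(t))$ with $\beta=\beta(\nu)$. As $\Lambda_c$ increases when $c$ decreases, \eqref{eq:locdim} and \eqref{eq:key} give $\dimH(\cS)\ge k\beta(\nu)$, a contradiction.\qed

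\emph{Finishing the proof of sufficiency in Theorem~\ref{th3}:} This part uses neither $k<mn$ nor the integrality of $\Gamma$. Suppose that $\inf_jjp_j>0$. Every set $\cJ\subseteq\N$ with $\sum_{j\in\cJ}p_j<\infty$ then has density zero, by Kronecker's lemma. Lemma~\ref{lemdigit} below gives $\beta(\eta_p^d)=1$, and Theorem~\ref{th1} applies.

Now suppose that $\sum_jp_j=\infty$ and $\dimP(\cS)<k$. By Lemma~\ref{lemdigit} and Fubini's theorem, there is a $t\in\cG$ for which $\cJ=\bigcup_i\cJ(\cG_i(t),t_i)$ satisfies $\sum_{j\in\cJ}p_j<\infty$. This set has lower density zero. Otherwise its $l$th element would be at most $Ll$ for some $L\in\N$ and all $l$, and monotonicity would give $\sum_{j\in\cJ}p_j\ge\sum_lp_{Ll}=\infty$. Inserting \eqref{eq:digit} into \eqref{eq:key}, we find that the upper limit in \eqref{eq:locdim} is at least $k$, a contradiction.\qed

\emph{Proof of Theorem~\ref{th4}(i):} We take $\nu=\eta_p^d$. A pattern of the first $\ell$ digits of all $dk$ seed coordinates confines the measurement matrices to $O(1)$ balls of radius $2^{-\ell}$. It therefore suffices to count the patterns that occur on an event of probability at least $1-\delta$, and to let $\cK$ be the closure of the corresponding set of tuples.

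Let $p_j=1/(j\log j\log\log j)$ for $j\ge16$, and $p_j=1/2$ otherwise. Then $\sum_jp_j=\infty$, so the ensemble is universal for $\dimP$. For an integer $L\ge2$, call two distinct nonzero digits, in the same or in different coordinates, \emph{$L$-close} if their positions satisfy $j\le j'\le j^L$. Since $\sum_{j\le j'\le j^L}p_{j'}=O_L(1/\log\log j)$ and $\sum_{j\ge16}p_j/\log\log j<\infty$, the expected number of $L$-close pairs is finite. We can thus choose $j_L\ge3$ so that, with probability at least $1-\delta$, for no $L$ is there an $L$-close pair with $j\ge j_L$.

On this event, list the nonzero digits at positions in $[j_L,\ell]$ in decreasing order of position. The positions are at most $\ell,\ell^{1/L},\ell^{1/L^2},\dots$, and there are $O(\log\log\ell)$ of them. The number of patterns is hence at most
\[
2^{dkj_L}\prod_{0\le l\le O(\log\log\ell)}\big(1+dk\,\ell^{L^{-l}}\big)\le\ell^{L/(L-1)+o(1)} .
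\]
As $L$ is arbitrary, the first claim follows.

For the second claim take $p_j=1/(2j)$. By the strong law of large numbers for independent events, with probability at least $1-\delta$ there are at most $K\log\ell$ nonzero digits up to position $\ell$, for a constant $K$ and all $\ell\ge2$. This leaves at most $(1+dk\ell)^{K\log\ell}$ patterns.\qed

\begin{lem}\label{lemkey}
Let $\mu$ be compactly supported and not decodable. For every $X$ in a set of positive $\mu$-measure, there are a compact set $\cG\subseteq(\R^d)^k$ with $\nu^k(\cG)>0$ and Borel unit vector fields $e_1,\dots,e_k$ on $\cG$ such that \eqref{eq:key} holds for all $t\in\cG$ and $c>0$.
\end{lem}
\begin{proof}
\emph{Step 1: A nonzero posterior covariance.} Let $\X$ have distribution $\mu$, and let $\X'$ be a conditionally independent copy of $\X$ given $(\bt,\Phi_\bt\X)$. Then $(\bt,\X')$ and $(\bt,\X)$ have the same distribution, and $\Phi_\bt\X'=\Phi_\bt\X$ almost surely. Moreover $\Pr[\X'\ne\X]>0$, as otherwise the conditional mean would decode $\mu$.

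If $\X'\ne\X$, the polynomial $f=\langle\Gamma(\cdot),\X-\X'\rangle$ is nonzero by the spanning assumption, and it vanishes at each $\bt_i$. There are thus multi-indices $\kappa_i$, of order one less than the order of vanishing at $\bt_i$, with
\[
\partial^{\kappa_i}f(\bt_i)=0,\qquad\nabla\partial^{\kappa_i}f(\bt_i)\ne0,\qquad i=1,\dots,k.
\]
Fix deterministic $\kappa_1,\dots,\kappa_k$ for which this holds on an event $\mathcal E$ of positive probability. Set
\[
\Psi_tX=\big(\langle\partial^{\kappa_i}\Gamma(t_i),X\rangle\big)_{i=1}^k\in\R^k,\qquad
v_i(t,X)=\nabla_{t_i}\langle\partial^{\kappa_i}\Gamma(t_i),X\rangle\in\R^d .
\]
Let $\sigma_t$ be the distribution of $\Psi_t\X$. Let $\mu_{t,y}$ be a regular conditional distribution of $\X$ given $(\bt,\Psi_\bt\X)=(t,y)$, supported in $\operatorname{supp}\mu$. Denote by $\bar v_i(t,y)$ and $C_i(t,y)$ the mean and the covariance matrix of $v_i(t,\cdot)$ under $\mu_{t,y}$. These are Borel functions, bounded when $t$ is bounded.

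Almost surely, $C_i(\bt,\Psi_\bt\X)=0$ implies $v_i(\bt,\X)=\bar v_i(\bt,\Psi_\bt\X)$. The same implication holds for $\X'$. On $\mathcal E$, however, $\Psi_\bt\X=\Psi_\bt\X'$ and $v_i(\bt,\X)\ne v_i(\bt,\X')$. Hence
\begin{equation}\label{eq:cov}
C_i(t,\Psi_tX)\ne0,\qquad i=1,\dots,k,
\end{equation}
on a set of pairs $(t,X)$ of positive $(\nu^k\times\mu)$-measure.

\emph{Step 2: The set $\cG$.} For $\nu^k$-a.a.\ $t$, the family $(\mu_{t,y})_y$ is a conditional distribution of $\X$ given $\Psi_t\X$. We consider only such $t$. The Lebesgue differentiation theorem for the Radon measure $\sigma_t$ \cite[Sec.~1.7]{eg} shows that, for a.a.\ $(t,X)$ and with $y=\Psi_tX$,
\begin{equation}\label{eq:leb}
\frac1{\sigma_t(\cB(y,r))}\int_{\cB(y,r)}\sum_{i=1}^k\Big(\|\bar v_i(t,y')-\bar v_i(t,y)\|+\|C_i(t,y')-C_i(t,y)\|\Big)\,\mathrm d\sigma_t(y')\longrightarrow0
\end{equation}
as $r\to0$. The left side is Borel in $(t,X)$ and left-continuous in $r$.

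By Fubini's theorem, for each $X$ in a subset of $\operatorname{supp}\mu$ of positive measure, \eqref{eq:cov} and \eqref{eq:leb} hold on a set of $t$ of positive measure. Fix such an $X$. By the theorems of Egorov and Lusin, this set of $t$ contains a compact set $\cG$ of positive measure on which the convergence in \eqref{eq:leb} is uniform and each map $t\mapsto\bar v_i(t,\Psi_tX)$ is continuous. Let $e_i(t)$ be the first nonzero column of $C_i(t,\Psi_tX)$, normalized.

From now on we fix $t\in\cG$ and $c>0$, and put $y=\Psi_tX$. ``Active for $i$'' refers to $(\cG_i(t),t_i,e_i(t))$ and $c$. For a bounded function $\varphi$ on $\R^k$, write
\[
[\varphi]_r=\int\varphi\Big(\frac{y'-y}r\Big)\,\mathrm d\sigma_t(y').
\]
Let $\psi(u)=(1+\|u\|^2)^{-k}$ and $Q(r)=[\psi]_r\in(0,1]$. For every $R>0$,
\begin{equation}\label{eq:ball}
\sigma_t(\cB(y,Rr))\le(1+R^2)^kQ(r).
\end{equation}

\emph{Step 3: Near invariance at active scales.} We claim that for every $\varphi\in C_c^\infty(\R^k)$ there is a $K$ such that, for each $\lambda\in(0,1)$ and all $r$ below a threshold depending on $\lambda$ and $\varphi$,
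\begin{equation}\label{eq:inv}
\big|[\partial_i\varphi]_r\big|\le K\lambda\,Q(r)\qquad\text{whenever $\lambda r$ is active for $i$.}
\end{equation}
In this step, the constants in $O(\cdot)$ and the rates in $o(\cdot)$, as $r\to0$, are independent of $\lambda$ and of the vector $h$ chosen next.

If $\lambda r$ is active for $i$, there is a point $t'\in\cG$, obtained from $t$ by replacing $t_i$ with $t_i+h$, such that
\[
\|h\|\le\lambda r,\qquad|\langle e_i(t),h\rangle|\ge c\lambda r .
\]
Fix $w\in\R^d$ with $C_i(t,y)w=e_i(t)$. For $s\in\{t,t'\}$, put $u_s(W)=\Psi_s(W-X)/r$ and
\[
F(s)=\int\langle w,v_i(t,W)-\bar v_i(t,y)\rangle\,\varphi(u_s(W))\,\mathrm d\mu(W).
\]
The vectors $u_{t'}(W)$ and $u_t(W)$ differ only in the $i$th coordinate. Uniformly in $W\in\operatorname{supp}\mu$, the difference is $O(\lambda)$ and equals
\begin{equation}\label{eq:shift}
\langle v_i(t,W)-v_i(t,X),h/r\rangle+O(r).
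\end{equation}
Choose $R$ with $\operatorname{supp}\varphi\subseteq\cB(0,R)$. Since $u_{t'}-u_t$ is bounded, \eqref{eq:ball} gives
\begin{equation}\label{eq:mass}
\mu\{W:\|u_s(W)\|<R\}=\sigma_s(\cB(\Psi_sX,Rr))=O(Q(r)),\qquad s\in\{t,t'\}.
\end{equation}

We estimate $F$ in two ways. First, replace $v_i(t,W)$ in $F(s)$ by $v_i(s,W)$, and $\bar v_i(t,y)$ by $\bar v_i(s,\Psi_sX)$. By continuity on $\cG$ and \eqref{eq:mass}, this changes $F(s)$ by $o(Q(r))$. Conditioning on $\Psi_sW$ turns the resulting integral into
\[
\int\langle w,\bar v_i(s,y')-\bar v_i(s,\Psi_sX)\rangle\,\varphi\Big(\frac{y'-\Psi_sX}r\Big)\,\mathrm d\sigma_s(y').
\]
By \eqref{eq:mass} and the uniformity of \eqref{eq:leb} on $\cG$, this is $o(Q(r))$ as well. Thus
\begin{equation}\label{eq:small}
F(t')-F(t)=o(Q(r)).
\end{equation}

Second, Taylor's formula, \eqref{eq:shift}, and \eqref{eq:mass} give
\begin{align*}
F(t')-F(t)={}&\int\langle w,v_i(t,W)-\bar v_i(t,y)\rangle\,\langle v_i(t,W)-v_i(t,X),h/r\rangle\,\partial_i\varphi(u_t(W))\,\mathrm d\mu(W)\\
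&+O\big((\lambda^2+r)Q(r)\big).
\end{align*}
Given $\Psi_tW=y'$, the product of the two inner products has conditional mean
\[
\langle C_i(t,y')w,h/r\rangle+\langle w,\bar v_i(t,y')-\bar v_i(t,y)\rangle\,\langle\bar v_i(t,y')-v_i(t,X),h/r\rangle .
\]
By \eqref{eq:leb} and \eqref{eq:mass}, we may drop the second summand and replace $C_i(t,y')$ by $C_i(t,y)$ at a cost of $o(Q(r))$. Therefore
\[
F(t')-F(t)=\langle e_i(t),h/r\rangle\,[\partial_i\varphi]_r+O(\lambda^2Q(r))+o(Q(r)).
\]
Comparing with \eqref{eq:small}, we obtain $c\lambda\,|[\partial_i\varphi]_r|\le(O(\lambda^2)+o(1))Q(r)$. This proves \eqref{eq:inv}.

\emph{Step 4: Integration over scales.} We have $rQ'(r)=[\psi_1]_r$, where
\[
\psi_1(u)=-\langle u,\nabla\psi(u)\rangle=\frac{2k\|u\|^2}{1+\|u\|^2}\,\psi(u)\ge0 .
\]
Fix $\alpha\in(0,1)$ and apply \eqref{eq:inv} to the finitely many functions that Lemma~\ref{lemtest} below provides for the nonempty sets $I\subseteq\{1,\dots,k\}$. Let $I(r)$ be the set of $i$ for which $\lambda r$ is active. We get a constant $K_\alpha$, independent of $\lambda$, such that
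\[
\frac{rQ'(r)}{Q(r)}\ge\alpha|I(r)|-K_\alpha\lambda
\]
for all small $r$. For empty $I(r)$ this follows from $\psi_1\ge0$. Integration with respect to $\mathrm dr/r$ yields
\[
\log\frac1{Q(r)}\ge\alpha\sum_{i=1}^k\Lambda_c\big(\cG_i(t),t_i,e_i(t),r\big)-K_\alpha\lambda\log\frac1r-O_{\alpha,\lambda}(1).
\]
Since $\Psi_t$ is Lipschitz, \eqref{eq:ball} implies $\mu(\cB(X,r))=O(Q(r))$. Dividing by $\log(1/r)$ and letting $r\to0$, then $\lambda\to0$, and then $\alpha\to1$ proves \eqref{eq:key}.
\end{proof}

\begin{lem}\label{lemtest}
Let $\psi,\psi_1$ be as above, let $\alpha\in(0,1)$, and let $I\subseteq\{1,\dots,k\}$ be nonempty. There are $\varphi_i\in C_c^\infty(\R^k)$, $i\in I$, with
\[
\psi_1\ge\alpha|I|\,\psi+\sum_{i\in I}\partial_i\varphi_i .
\]
\end{lem}
\begin{proof}
The function $f=\psi_1-\alpha|I|\psi$ is positive for $\|u\|\ge1$. Consider the fibers on which the variables outside $I$ are fixed. Integrating by parts in the variables $u_I=(u_i)_{i\in I}$, and using $-u_i\partial_i\psi\ge0$ for $i\notin I$, we find on every fiber
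\[
\int f\,\mathrm du_I\ge(1-\alpha)|I|\int\psi\,\mathrm du_I>0 .
\]
Let $\zeta\in C_c^\infty(\R^k)$ take values in $[0,1]$ and equal one on a sufficiently large ball about the origin. Then $f\zeta\le f$, and $\int f\zeta\,\mathrm du_I\ge0$ on every fiber. Indeed, the integrand is nonnegative on fibers missing the unit ball. On the remaining fibers, $\int f\,\mathrm du_I$ is bounded away from zero and its tails are uniformly small.

Take a nonnegative $\vartheta\in C_c^\infty(\R)$ of integral one, and set $T_ig(u)=\vartheta(u_i)\int g\,\mathrm du_i$ for $g\in C_c^\infty(\R^k)$. The function $g-T_ig$ has integral zero on every line in direction $i$, so it is the $i$th partial derivative of a function in $C_c^\infty(\R^k)$. By telescoping,
\[
f\zeta=\Big(\prod_{i\in I}T_i\Big)(f\zeta)+\sum_{i\in I}\partial_i\varphi_i
\]
with $\varphi_i\in C_c^\infty(\R^k)$. The first term on the right is nonnegative.
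\end{proof}

\begin{lem}\label{lemdigit}
Let $p$ be any sequence in $[0,1/2]$ and let $\cG\subseteq\R^d$ be compact. For $t\in\cG$, let $\cJ(\cG,t)$ be the set of $j\in\N$ such that some axis-parallel line through $t$ contains no $\tau\in\cG$ with $2^{-j-2}\le\|\tau-t\|\le2^{-j+1}$. Then $\sum_{j\in\cJ(\cG,t)}p_j<\infty$ for $\eta_p^d$-a.a.\ $t\in\cG$. Moreover, for $c=1/(16\sqrt d)$ and every unit vector $e$,
\begin{equation}\label{eq:digit}
\Lambda_c(\cG,t,e,2^{-\ell})\ge\big(\ell-1-|\cJ(\cG,t)\cap[1,\ell]|\big)\log2 .
\end{equation}
\end{lem}
\begin{proof}
Some coordinate of $e$ has modulus at least $1/\sqrt d$. For $j\notin\cJ(\cG,t)$, all scales in $[2^{-j+1},2^{-j+2}]$ are therefore active. Summing over $2\le j\le\ell$ gives \eqref{eq:digit}.

By Fubini's theorem, it suffices to prove the summability for $d=1$. Let $\bt=\sum_l\boldsymbol\xi_l2^{-l}$ and $\mathbf s_j=\sum_{l<j}\boldsymbol\xi_l2^{-l}$. The values $(0,0)$ and $(1,0)$ of $(\boldsymbol\xi_j,\boldsymbol\xi_{j+1})$ each have probability at least $p_j/2$. They place $\bt$ in the intervals
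\[
\mathbf s_j+[0,2^{-j-1}]\qquad\text{and}\qquad\mathbf s_j+2^{-j}+[0,2^{-j-1}],
\]
respectively. These intervals are $2^{-j-1}$ apart and, like $\bt$, lie in $\mathbf s_j+[0,2^{-j+1}]$. If $\bt\in\cG$ and both meet $\cG$, then $j\notin\cJ(\cG,\bt)$.

Let $\mathcal E_j$ be the event that $(\boldsymbol\xi_j,\boldsymbol\xi_{j+1})$ takes one of these two values and the corresponding interval misses $\cG$. If $\bt\in\cG$, no $\mathcal E_j$ occurs. L\'evy's extension of the Borel--Cantelli lemma \cite[Sec.~12.15]{williams} states that adapted events almost surely occur infinitely often when their conditional probabilities given the past have infinite sum. Applying it to even and odd $j$ separately, we get
\[
\sum_j\Pr[\mathcal E_j\mid\boldsymbol\xi_1,\dots,\boldsymbol\xi_{j-1}]<\infty
\]
almost surely on $\{\bt\in\cG\}$. For $j\in\cJ(\cG,\bt)$, the $j$th term is at least $p_j/2$.
\end{proof}

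\section{Proofs of the converse statements}\label{secconv}

In each case we construct a source that is nearly invariant under translation by a vector in the kernel of the measurement map. Singular measures with many such translations are classical in harmonic analysis \cite{hmp}. The covering condition in Theorem~\ref{th4}(ii) parallels the covering criterion for Dirichlet sets \cite{kahane}, and well-approximable directions were used to build exceptional projections in \cite{km}. We identify matrices with vectors, and $D=mn$ unless stated otherwise.

\emph{Proof of Theorem~\ref{th4}(ii):} With the maps of Remark~\ref{remcramer}, set $\cZ_0=\bigcup_\iota z_\iota(\cK)$. This set is bounded, satisfies $N_{\cZ_0}(2^{-\ell})=O(\ell^\gamma)$, and contains a nonzero kernel vector of each tuple in $\cK$. For $l\ge1$, let $z^{(l)}$ be $z$ rounded down, coordinatewise, to $2^{-2^l}\Z^D$, and let $z^{(0)}=0$. As $z^{(l)}$ determines $z^{(l-1)}$, the set
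\[
\cW_l=\{z^{(l)}-z^{(l-1)}:z\in\cZ_0\}
\]
has $O(2^{\gamma l})$ elements, each of norm $O(2^{-2^{l-1}})$.

Apply Lemma~\ref{lemsource} below with $b_l=1$. Then $\cZ_0\subseteq\cZ$, so the resulting source is $\delta$-unrecoverable for every tuple in $\cK$. Moreover $R_l\le2^{-2^l+O(l)}$, and hence
\[
\log N_\cS\big(2^{-2^{l-1}}\big)=O(2^{\gamma l}\log l)=o(2^l).
\]
Since $N_\cS$ is monotone, $\udim(\cS)=0$.\qed

\emph{Proof of necessity in Theorem~\ref{th3}:} If $\sum_jp_j<\infty$, the seeds are almost surely dyadic rationals. The tuple of measurement matrices then has a finite $\delta$-support set, and Theorem~\ref{th4}(ii) applies.

Suppose that $\inf_jjp_j=0$. By monotonicity, $\liminf_jjp_j=0$. The maps $t\mapsto z_\iota(\Phi_t)$ are polynomials with integer coefficients. Let $\Delta\in\N$ bound their degrees. Choose integers $n_l$ such that $q_l=\Delta n_l$ and $s_l=lq_l$ satisfy
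\[
q_{l+1}\ge2s_l,\qquad dk\sum_ls_l\,p_{n_l}<\delta .
\]
With probability greater than $1-\delta$, no seed coordinate has a nonzero digit in any of the blocks $(n_l,s_l]$. In that case $\bt$ is within $O(2^{-s_l})$ of $2^{-n_l}\Z^{dk}$, so every $z_\iota(\Phi_\bt)$ is within $O(2^{-s_l})$ of $2^{-q_l}\Z^D$. Since $(q_1+\dots+q_l)/s_l\le2/l$, Lemma~\ref{lemlattice} below gives a $\delta$-unrecoverable source with $\ldim(\cS)=0$.\qed

\emph{Proof of Theorem~\ref{th2}:} Take increasing positive integers $n_l$ with $n_{l+1}/n_l\to\infty$, and put $s_l=\lceil n_l/\beta\rceil$. Let $\eta=\eta_p$, where $p_j=0$ on the blocks $(n_l,s_l]$ and $p_j=1/2$ elsewhere. The complement of the blocks has lower density $\beta$, so Lemma~\ref{lemdigit} gives $\beta(\eta^d)\ge\beta$. Two points of $\cG=\operatorname{supp}\eta^d$ are either at most $\sqrt d\,2^{-s_l}$ or at least $2^{-n_l-1}$ apart. Thus $\Lambda_c(\cG,t,e,2^{-s_l})\le n_l\log2+O(1)$, and $\beta(\eta^d)=\beta$.

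It suffices to treat a random $k\times D$ matrix $\boldsymbol\Phi$ with independent entries of distribution $\eta$. Indeed, in the rank-one case we use sources whose only nonzero column $x$ is the first, so that the measurements are functions of the numbers $a_i^\T x$. Since $\eta$ is nonatomic, $\boldsymbol\Phi$ has rank $k$ almost surely. Set $\gamma=k/(D-k)\le1$, and choose $\theta\in(0,\gamma)$ so small that
\[
\gamma+2D\theta<1/\beta,\qquad D\beta(\gamma+2D\theta)<s .
\]

Write $H=2^{n_l}$, and let $\boldsymbol\Phi_l$ be $\boldsymbol\Phi$ truncated after $n_l$ digits. The entries of $H\boldsymbol\Phi_l$ are independent integers in $[0,H)$, each taking any given value with probability at most $2^{s_{l-1}}/H=H^{-1+o(1)}$. Let $z\in\Z^D$ be primitive, with largest coordinate modulus $q\le H$, say $|z_D|=q$. A row $a$ orthogonal to $z$ is determined by its first $D-1$ entries. These lie in the kernel of the surjective homomorphism $\Z^{D-1}\to\Z/q\Z$ given by $\sum_{i<D}a_iz_i$. There are hence at most $(2H)^{D-1}/q$ such rows, and
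\[
\Pr[\boldsymbol\Phi_lz=0]\le H^{-k+o(1)}q^{-k}.
\]
There are $O(q^{D-1})$ vectors $z$ for each $q$. Summing over $q\le H^{\gamma-\theta}$ gives $H^{-\theta(D-k)+o(1)}$, which is summable in $l$. Almost surely, for large $l$, all nonzero vectors of the lattice $\mathcal L_l=\Z^D\cap\ker\boldsymbol\Phi_l$ therefore have norm at least $H^{\gamma-\theta}$.

For large $l$, this lattice has rank $D-k$. Its covolume is at most the product of the row norms of $H\boldsymbol\Phi_l$, which is $O(H^k)$. By Minkowski's second theorem, the product of its successive minima is $O(H^k)$ as well; see \cite[Ch.~I]{schmidt} for both facts. The largest minimum is thus $O(H^{\gamma+D\theta})$. With $q_l=\lceil(\gamma+2D\theta)n_l\rceil$, every point of $\ker\boldsymbol\Phi_l$ is within $O(H^{-D\theta})=O(2^{-s_{l-1}})$ of $2^{-q_l}\mathcal L_l$.

Now $\|\boldsymbol\Phi_l-\boldsymbol\Phi_{l-1}\|=O(2^{-s_{l-1}})$, and the $k$th singular value of $\boldsymbol\Phi_l$ has a positive limit. Every $z^{(l-1)}\in\ker\boldsymbol\Phi_{l-1}$ of norm at most two is consequently within $O(2^{-s_{l-1}})$ of some $z^{(l)}\in2^{-q_l}\mathcal L_l$. Starting with a unit vector at a large index and iterating, we obtain a nonzero limit $z\in\ker\boldsymbol\Phi$ with $\|z-z^{(l)}\|=O(2^{-s_l})$. After finitely many $l$ are discarded, Lemma~\ref{lemlattice} applies and gives $\ldim(\cS)\le D\beta(\gamma+2D\theta)<s$.\qed

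\begin{lem}\label{lemsource}
For $l\ge1$, let $\cW_l\subseteq\R^D$ be finite and $b_l\in\N$, and suppose that
\[
R_l=\sum_{j>l}j^2b_j\sum_{w\in\cW_j}\|w\|<\infty .
\]
Let $\cZ$ be the set of sums $\sum_l\sum_{w\in\cW_l}c_{l,w}w$ with integer coefficients satisfying $\sum_w|c_{l,w}|\le b_l$ for all $l$. For every $\delta>0$ there are $M\in\N$ and a random vector $\X$ with values in a compact set $\cS$ such that
\begin{enumerate}[(i)]
\item for every $l$, the set $\cS$ is covered by $\prod_{j\le l}(3Mj^2b_j)^{|\cW_j|}$ closed balls of radius $MR_l$;
\item $\X$ is $\delta$-unrecoverable for every linear map $\Phi$ whose kernel contains a nonzero element of $\cZ$.
\end{enumerate}
\end{lem}
\begin{proof}
Take an integer $L\ge2/\delta$ and $M=L^2$. Let
\[
\X=\sum_l\sum_{w\in\cW_l}\mathbf u_{l,w}\,w,
\]
where the $\mathbf u_{l,w}$ are independent and uniform on the integers in $[-Ml^2b_l,Ml^2b_l]$. The set $\cS$ of possible values is compact. Fixing the coefficients up to level $l$ gives (i).

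Adding an integer $c$ to $\mathbf u_{l,w}$ changes its distribution by at most $|c|/(2Ml^2b_l)$ in total variation. For $z\in\cZ$, the distributions of $\X$ and $\X+z$ hence differ by at most $\sum_l1/(2Ml^2)\le1/M$. Suppose that $z\ne0$ and $\Phi z=0$. Let $g$ be a decoder and $\mathcal D=\{x:g(\Phi x)=x\}$. Since $\Phi$ is injective on $\mathcal D$, the sets $\mathcal D+jz$, $0\le j<L$, are disjoint. Therefore
\[
1\ge\sum_{j=0}^{L-1}\Pr[\X\in\mathcal D+jz]\ge L\big(\Pr[\X\in\mathcal D]-L/M\big),
\]
and $\Pr[\X\in\mathcal D]\le2/L\le\delta$.
\end{proof}

\begin{lem}\label{lemlattice}
Let $q_l,s_l$ be positive integers with $q_l\le s_l<q_{l+1}$ and $q_{l+1}\ge2q_l$. Let $\boldsymbol\Phi$ be a random linear map on $\R^D$. Suppose that, with probability greater than $1-\delta$, its kernel contains a $z\ne0$ with $\operatorname{dist}(z,2^{-q_l}\Z^D)=O(2^{-s_l})$. Then there is a random vector $\X$, with values in a compact set $\cS$ satisfying
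\[
\ldim(\cS)\le D\liminf_{l\to\infty}\frac{q_1+\dots+q_l}{s_l},
\]
that is $\delta$-unrecoverable for $\boldsymbol\Phi$ with probability at least $1-\delta$.
\end{lem}
\begin{proof}
Choose $K\in\N$ so that, with probability at least $1-\delta$, there is such a $z$ with $\|z\|\le K$ and $\operatorname{dist}(z,2^{-q_l}\Z^D)\le K2^{-s_l}$ for all $l$. For each $K$, the maps with this property form a $\sigma$-compact set. Let $z^{(l)}$ be a nearest point to $z$ in $2^{-q_l}\Z^D$, and put $z^{(0)}=0$ and $s_0=0$. Then $z^{(l)}-z^{(l-1)}$ lies in $2^{-q_l}\Z^D$ and has norm at most $2K2^{-s_{l-1}}$.

Apply Lemma~\ref{lemsource} with $\cW_l$ the standard basis multiplied by $2^{-q_l}$ and $b_l=2KD\,2^{q_l-s_{l-1}}$. Each of the vectors $z$ just described belongs to $\cZ$, which gives unrecoverability. The covering radius $MR_l$ is $O(l^22^{-s_l})$, and the binary logarithm of the number of balls is at most $D(q_1+\dots+q_l)+O(l\log l)$. As $s_l\ge2^{l-1}$, the dimension bound follows.
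\end{proof}

\end{document}
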